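# On the Round Complexity of Differentially Private Federated Learning with Clipped or Normalized Client Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private federated learning (FL), the server receives a noisy average of client updates that were clipped or normalized one at a time. Known negative results for these operations mostly concern their bias. We show that they also slow down optimization when there is *no bias*, and we determine by how much.

Suppose the client objectives are convex and $L$-smooth, with a common minimizer within distance $D$ of the initial point. If gradients are clipped at $C=cLD$ with $c\le1$, then in high dimension the best worst-case suboptimality that *any* server algorithm can reach in $K$ rounds is
$$LD^2\min\Big\{\frac1{\sqrt K},\ \frac1{c^3K^2}\Big\},$$
up to a factor $K^{o(1)}$ and the usual additive privacy term. The lower bound holds for arbitrarily weak privacy noise, and a restarted accelerated method matches it. For normalized updates the rate is $\Theta(LD^2/\sqrt K)$, and no number of local steps improves it. Thus, normalization forfeits all the speed that smoothness would otherwise provide.

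## 1 Introduction

In FL, a server minimizes $f(w)=\frac1n\sum_{i=1}^nf_i(w)$ over $w\in\mathbb R^d$, where only client $i$ has access to $f_i$. To obtain differential privacy (DP), each client bounds the norm of its update, and Gaussian noise is added to the average [ACG+16]. The usual way to bound the norm is *clipping*, which shortens an update to length $C$ if it is longer. An alternative is *normalization*, which rescales every update to length $C$.

Das, Hashemi, Sanghavi and Dhillon [DHSD21] analyze both options on smooth convex objectives that need not be Lipschitz. Their bounds are proportional to a privacy parameter $\rho$, defined below. With clipping at $C=cLD$, they use order $1/(c\rho)$ communication rounds. With normalization, their bound has an extra term that becomes negligible only after order $1/\rho^2$ rounds, even for homogeneous clients. In comparison, unmodified gradients allow accuracy $\rho LD^2$ in order $1/\sqrt\rho$ rounds.

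This gap could come from the analysis, from the simple server update used in [DHSD21], or from information that is lost when the updates are rescaled. Only the last of these would survive momentum, adaptive learning rates or any other change at the server. We therefore fix what the clients send and allow the server to do anything with it.

Our main **contributions** are as follows.

**(a)** In Theorem 1, we show that every server working with clipped gradients has worst-case error at least $LD^2K^{-o(1)}\min\{K^{-1/2},c^{-3}K^{-2}\}$. To our knowledge, the best earlier lower bound in this setting was the classical $\Omega(LD^2/K^2)$, which does not depend on the threshold.

**(b)** In Theorem 2, we give a server that attains this rate. It improves the round count of [DHSD21] by a factor $\sqrt{c/\rho}$ when $c\ge\rho$. At $c=\rho$, Theorem 1 shows that their round count is essentially optimal.

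**(c)** In Theorem 3, we show that the optimal rate with normalized updates is $\Theta(LD^2/\sqrt K)$. The lower bound holds for any number of local steps. Hence the $1/\rho^2$ rounds used by `DP-NormFedAvg` are necessary.

## 2 Preliminaries

**Definition 1 (Problem class).** An *instance* consists of convex, $L$-smooth functions $f_1,\dots,f_n$ on $\mathbb R^d$ with a common minimizer $w^*$, where $\|w^*\|\le D$.

The heterogeneity parameters $\Delta_i^*=f_i(w^*)-\min f_i$ of [DHSD21] are all zero here, so their theorems permit every threshold $C>0$. Our lower bounds carry over to any class that also allows heterogeneity.

Let $\mathrm{clip}(u,C)=u\min\{1,C/\|u\|\}$ and $\mathrm{norm}(u,C)=Cu/\|u\|$. Both map $0$ to $0$.

**Definition 2 (Two key quantities).** For the privacy level $(\varepsilon,\delta)$, let
$$\rho:=\frac{\sqrt{qd\log(1/\delta)}}{n\varepsilon},\qquad c:=\frac C{LD},$$
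where $q$ is the absolute constant in Theorem 1 of [DHSD21].

**Definition 3 (Server).** In round $k=0,\dots,K-1$, the server chooses $w_k$ as an arbitrary measurable function of the earlier replies and its own randomness. Client $i$ takes $E$ gradient steps of size $\eta\le1/L$ from $w_k$, and $u_k^{(i)}$ is the sum of these $E$ gradients. The reply is
$$g_k=\frac1n\sum_{i=1}^n\mathrm{clip}(u_k^{(i)},C)+\zeta_k,\qquad \zeta_k\sim\mathcal N\Big(0,\frac{K\rho^2C^2}{d}\mathrm I_d\Big),$$
or the same expression with $\mathrm{norm}$ in place of $\mathrm{clip}$. Finally, the server outputs a point $w_K$. It has *radius* $R$ if $\|w_k\|\le R$ for all $k\le K$.

These are exactly the averaged replies of `DP-FedAvg` and `DP-NormFedAvg` under full participation, including the noise level.

**Definition 4 (Unavoidable error).** Fix $L,D,C,K,E,\eta$. An error $e$ is *unavoidable* if, for all $R<\infty$ and $\rho_0>0$, the following holds whenever $d$ and $n$ are large enough and $\rho\ge\rho_0$. For every server of radius $R$, there is an instance on which $f(w_K)-f(w^*)\ge e$ with probability at least $0.9$.

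The radius may be arbitrarily large and the noise arbitrarily weak. For fixed $(\varepsilon,\delta)$ and $\rho$, this is the limit $d\to\infty$ with $n\propto\sqrt d$.

For clipping with $E=1$, [DHSD21] measure progress, up to constants, by
$$\mathcal M(w):=\frac1n\sum_{i=1}^n\min\Big\{f_i(w)-f_i(w^*),\ \frac CL\|\nabla f_i(w)\|\Big\}.$$
Our clipping results cover this measure too.

**Notation:** $\|\cdot\|$ is the $\ell_2$ norm, $a_+=\max\{a,0\}$, and $\Pi$ is the projection onto $\{\|w\|\le D\}$. All proofs are in the Appendix.

## 3 Related Work

**Clipping and its bias:** Per-sample clipping can move the fixed points of gradient descent [CWH20, KHS23]. A recent lower bound for a fixed clipping level [NSC+26] also concerns this error floor, and does not depend on $K$. There is no such floor in our class. For the interpolating Lipschitz case, [DKX+23] obtain error $O(\rho)$ at every threshold, using order $1/\rho^2$ iterations. For generalized linear models, clipped gradients are gradients of a convex function, but this fails in general [SSTT21]. Theorem 1 quantifies the cost of that failure. Lipschitz extensions [ACCD22] and error feedback [KGH+23] change what the clients send, and are outside our model.

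**Round and oracle complexity:** Accelerated private FL algorithms are known for Lipschitz losses, where clipping need not be active [GLZW24]. The lower bounds of [MN25] for private optimization count individual gradient evaluations. Federated optimization under interpolation with unclipped oracles is studied in [NDDG26]. We are not aware of an earlier lower bound, valid for all servers, that captures the effect of the threshold on the number of rounds.

**Techniques:** We build on the chain functions of Nemirovski and Nesterov [NY83, Nes18] and on random rotations [WS16, CDHS20]. We also use smooth convex interpolation [THG17, ALM18]. Our function $W$ plays a role similar to the wall function of [BJL+19]. The inner loop of Algorithm 1 is Lan's accelerated method [Lan12], and the idea of working inside balls where the problem is stable appears in [CJJ+20].

## 4 Round Complexity of Client-Update Clipping

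In this section $E=1$, so the clients clip their gradients.

**Theorem 1 (Lower Bound for Clipping).** *There is an absolute constant $a$ such that, for all $K\ge16$ and $0<c\le1$, the error*
$$LD^2\min\Big\{\frac1{\sqrt K},\frac1{c^3K^2}\Big\}\exp\big(-a\sqrt{\log K\log\log K}\big)$$
*is unavoidable. The same holds with $\mathcal M(w_K)/c$ in place of $f(w_K)-f(w^*)$.*

The matching server restarts its momentum whenever it has moved farther than $C/(4L)$.

> **Algorithm 1: Restarted server acceleration**
>
> Set $r_0=\frac C{4L}$, $\bar a=\frac D{K\rho C}$, $a_j=\min\{\frac j{8L},\bar a\}$ and $A_j=a_1+\dots+a_j$, with $A_0=0$. The first epoch has anchor $z_0=0$.
>
> 1. Start an epoch with $x_0=z_0$. For $j=1,2,\dots$:
>    - Send $y_j=(A_{j-1}x_{j-1}+a_jz_{j-1})/A_j$ and receive the reply $g_j$.
>    - Set $z_j=\Pi(z_{j-1}-a_jg_j)$ and $x_j=(A_{j-1}x_{j-1}+a_jz_j)/A_j$.
>    - End the epoch if $\|z_j-z_0\|>r_0$ or if $K$ rounds have been used in total.
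> 2. If the epoch ended at step $l$, record $y_l$ with weight $A_l$. If rounds remain, start a new epoch with anchor $(z_0+z_l)/2$.
> 3. Output a recorded point, chosen with probability proportional to its weight.

**Theorem 2 (Upper Bound for Clipping).** *Let $0<c\le1$. On every instance, both $\mathbb E[f(w_K)]-f(w^*)$ and $\mathbb E[\mathcal M(w_K)]/c$ are at most*

*(i) $O\big(LD^2(c^{-3}K^{-2}+\rho)\big)$ for Algorithm 1;*

*(ii) $2LD^2\sqrt{1/K+\rho^2}$ for projected gradient descent with a suitable step size and a uniformly random output iterate.*

We note three implications.

**(a) How far the earlier guarantee can be improved:** Theorem 5 of [DHSD21], with $\gamma=LD$ and $E=1$, gives $\mathbb E[\mathcal M]=O(CD\rho)$ after $4/(c\rho)$ rounds. Theorem 2 gives the same guarantee after $O(\min\{\rho^{-2},c^{-3/2}\rho^{-1/2}\})$ rounds. By Theorem 1, this is optimal up to a subpolynomial factor.

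**(b) When smoothness stops helping:** If $C\le LD/\sqrt K$, the optimal rate is $K^{-1/2-o(1)}$. This is the exponent for non-smooth convex problems.

**(c) The loss is specific to clipping:** Suppose the clients instead sent gradients of the Lipschitz extensions $\min_y\{f_i(y)+C\|w-y\|\}$, as in [ACCD22]. The sensitivity would be unchanged. These extensions are convex and $L$-smooth, and on $\{\|w\|\le D\}$ their suboptimality is at least $c/2$ times that of $f_i$. The method of [Lan12] would then give error $O(LD^2(c^{-1}K^{-2}+\rho))$. At $c=K^{-1/2}$, the optimization term is $K^{-3/2}$, compared with $K^{-1/2-o(1)}$ for clipping.

## 5 Round Complexity of Client-Update Normalization

**Theorem 3 (Optimal Rate for Normalization).** *With normalized updates, for all $K,E\ge1$, $0<\eta\le1/L$ and $C>0$, the error*
$$\frac{LD^2}{70\sqrt K}$$
*is unavoidable. Conversely, for $E=1$, projected gradient descent has expected suboptimality at most $2LD^2\sqrt{1/K+\rho^2}$.*

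### 5.1 Theoretical Comparison of Clipping and Normalization

Consider a target error $\alpha LD^2$, with $\alpha$ at least a large constant multiple of $\rho$. The table lists the optimal number of rounds. The clipping entries are tight up to a factor $\alpha^{-o(1)}$, and the last entry up to a constant.

| Client update | Rounds |
|---|---|
| Clipping, $c=1$ | $\alpha^{-1/2}$ |
| Clipping, $\alpha\le c\le1$ | $c^{-3/2}\alpha^{-1/2}$ |
| Clipping, $c\le\alpha$ | $\alpha^{-2}$ |
| Normalization | $\alpha^{-2}$ |

**Remark 1 (The price of normalization).** [DHSD21] recommend normalization in particular when many rounds are available. Theorem 3 shows that this condition matters. In the worst case, normalization needs the fourth power of the number of rounds needed by clipping at $C=LD$.

### 5.2 Intuitive Explanation of the Rates

This subsection is informal. In the hard instances, a small fraction of the clients, the *laggards*, have large loss. Rescaling limits each of them to a pull of size $C$. The other clients have small loss, but they can cancel this pull exactly while sharing the same minimizer. The server learns nothing about the laggards until it has solved the other clients' problem.

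Under normalization, that problem can be essentially non-smooth. A function with large curvature becomes $L$-smooth after multiplication by a tiny constant, and normalization does not see the constant.

Clipping does see it, so a different mechanism is needed. Pairs of clients can have opposite gradient components in an unused direction. These components cancel in the average, but they control the clipping factors. This lets us reweight the clients depending on the query, and so produce a field that is not a gradient.

The clipping factors need a distance of about $cD$ to change appreciably. The server can accelerate inside a ball of that radius, but it may have to cross $c^{-2}$ such balls. With $c^2K$ rounds per ball, the clipped loss is about $L(cD)^2/(c^2K)^2$. The true loss can be $1/c$ times larger, which gives $LD^2/(c^3K^2)$.

## 6 Conclusion

We determined the round complexity of smooth convex FL with a common minimizer, up to a constant for normalized updates and up to a subpolynomial factor for clipped gradients.

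Some questions remain open. Our clipping results use one local step and a fixed threshold. Our lower bounds assume bounded queries and positive noise, and they give no polynomial bound on the required $d$ and $n$. We also do not know whether the subpolynomial factor in Theorem 1 can be removed.

# Appendix

Let $\mathcal V_k$ be the span of the first $k$ coordinate vectors, with $\mathcal V_0=\{0\}$. A vector field $F$ is a *zero-chain* if $F(\mathcal V_k)\subseteq\mathcal V_{k+1}$ for every $k$. Zero-chains are closed under addition and under multiplication by scalar functions. We write $F\equiv F'$ if $F-F'$ is a zero-chain.

The Bregman divergence is $B_\phi(v',v)=\phi(v')-\phi(v)-\langle\nabla\phi(v),v'-v\rangle$.

A *template* is a finite weighted family of smooth convex functions with a common minimizer. The lower bounds construct templates, and Lemma 1 converts them into instances. Lemmas 1 and 2 and the facts used below are in Appendix D.

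## A Proof of Theorem 1

Set
$$H=\lfloor\log_2K\rfloor+1,\qquad \bar r=\Big\lceil\sqrt{\tfrac{\log K}{\log\log K}}\Big\rceil,\qquad \theta_r=\tfrac14(8H)^{-r}\quad(0\le r\le\bar r),$$
and let $\nu=\theta_{\bar r}/6$ and $\Lambda=\max\{1/\nu,K^{1/\bar r}\}$.

We write $X\lesssim X'$ if $X\le\Lambda^aX'$ for an absolute constant $a$. All such bounds are uniform in the points, indices and subsets involved. Absolute constants, $H$, $1/\theta_r$ and $1/\nu$ are all $\lesssim1$. Since $\log\Lambda=O(\sqrt{\log K\log\log K})$, the theorem allows us to lose any factor that is $\lesssim1$.

Let $N\le K$ be a power of two, to be chosen in Step 6. Put $m=\lceil K/N\rceil$ and $M=Nm\in[K,2K]$.

### Step 1: A chain with two scales

For $v\in\mathbb R^M$, let $x_0=1$ and $x_j=v_{jm}$ for $1\le j\le N$. Let $\tilde v_i=v_i$ if $m\nmid i$, and let $\tilde v_{jm}=x_j/\sqrt m$ for $0\le j\le N$. Let $v^*$ be the point at which every $\tilde v_i$ equals $1/\sqrt m$. At $v^*$ every $x_j$ equals $1$, and $\|v^*\|^2\le2N$. Define
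$$S=\sum_{i=1}^M(\tilde v_{i-1}-\tilde v_i)^2,\qquad S_0=\sum_{j=1}^N(x_{j-1}-x_j)^2.$$
Both are quadratic forms in $v-v^*$. By Cauchy–Schwarz,
$$S\ge\frac{S_0}{m^2},\qquad S\ge\frac{\|v-v^*\|^2}{mM^2}\ge\frac{\|v-v^*\|^2}{4K^3}.\tag{1}$$

Let $\mathcal T=\{x\in\mathbb R^N:1\ge x_1\ge\dots\ge x_N\ge0\}$, and define
$$V=\sqrt{S+\mathrm{dist}^2(x,\mathcal T)},\qquad W=\sqrt{1+V^2},\qquad \bar V=\max\{1,V\}.$$
The functions $V$ and $W$ are convex and $3$-Lipschitz, and $V(v^*)=0$. The field $\nabla V^2=2W\nabla W$ is $10$-Lipschitz.

The field $\nabla S$ is a zero-chain. Projection onto $\mathcal T$ preserves a tail of zeros, because zeroing a tail maps $\mathcal T$ into itself. Hence
$$\nabla V^2\equiv\nabla W\equiv0.$$
Convexity of $V$ and $W$, together with $V^2=W^2-1$, gives
$$B_{V^2}(v',v)\ge(V(v')-V(v))^2,\qquad B_{V^2}(v',v)\ge2W(v)B_W(v',v).\tag{2}$$

### Step 2: Features

All intervals below are dyadic, that is, of the form $[(i-1)2^l,i2^l]\subseteq[0,N]$ with $l\ge0$. Those of length one are *unit* intervals. For $I=[j,j']$, put $y_I=x_j-x_{j'}$.

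For each fixed length, the vector $(y_I)$ is a $2$-Lipschitz function of $x$ and has norm at most $1$ on $\mathcal T$. Its norm is therefore at most $1+2V\le3W$. There are at most $H$ lengths, so
$$|y_I|\le3W,\qquad\sum_Iy_I^2\le9HW^2.\tag{3}$$

A *feature* is an affine function
$$\ell=s\,y_I+s'\nu\,y_P,\qquad I\subseteq P,\quad s\in\{\pm1\},\quad s'\in\{0,\pm1\},$$
indexed by $(I,P,s,s')$. Fix a *layer* $r\in\{0,\dots,\bar r\}$ and write $\theta=\theta_r$. Define
$$Y_\ell=(\ell-\theta W)_+,\qquad\omega_\ell=Y_\ell/W,\qquad h_\ell=\tfrac12Y_\ell^2,\qquad\Psi_r=\sum_\ell h_\ell.$$
We suppress the dependence of $Y$, $\omega$ and $h$ on the layer.

Since $3\nu\le\theta/2$, the inequality $Y_\ell>0$ forces $|y_I|>\theta W/2$. By (3), at most $36H/\theta^2$ intervals satisfy this, and each is the first interval of at most $6H$ features. So at every point, $Y$ has $\lesssim1$ nonzero entries. Also $0\le\omega_\ell\le3$, and each $Y_\ell$ is $3$-Lipschitz. Hence
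$$\|\omega\|_1\lesssim1,\qquad\|Y(v)-Y(v')\|_1\lesssim\|v-v'\|.$$

Call a scalar function $\psi$ *regular* for this layer if
$$|\psi|\lesssim1\quad\text{and}\quad|\psi(v)-\psi(v')|\lesssim\|\omega(v)-\omega(v')\|.$$
Regularity is preserved by the following operations:

- a bounded number of sums, products, minima and maxima;
- taking the reciprocal of a function that is $\gtrsim1$;
- summing a uniformly regular family that has $\lesssim1$ nonzero members at each point.

We have $W(v)(\omega(v)-\omega(v'))=Y(v)-Y(v')+\omega(v')(W(v')-W(v))$. So every regular $\psi$ satisfies
$$W(v)\,|\psi(v)-\psi(v')|\lesssim\|Y(v)-Y(v')\|+|V(v)-V(v')|.\tag{4}$$

Next,
$$\nabla h_\ell=Y_\ell\nabla\ell-\theta\omega_\ell W\nabla W\equiv W\omega_\ell\nabla\ell.\tag{5}$$
Take any constants $k_\ell\in[0,2]$. By (5), and by (4) applied to $\sum_\ell k_\ell\omega_\ell$, the gradient of $\sum_\ell k_\ell h_\ell$ has Lipschitz constant $\lesssim1$.

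Applying Fact 1 to the scalar function $\frac12(\cdot)_+^2$ gives
$$B_{h_\ell}(v',v)\ge\tfrac12(Y_\ell(v')-Y_\ell(v))^2-\theta\omega_\ell(v)W(v)B_W(v',v).$$
Fix $A\lesssim1$ with $A\ge1+\|\omega\|_1$ at all points and in all layers. By (2), the function $\phi=AV^2+\sum_\ell k_\ell h_\ell$ then satisfies
$$B_\phi(v',v)\ge(V(v')-V(v))^2+\tfrac12\sum_\ell k_\ell(Y_\ell(v')-Y_\ell(v))^2.\tag{6}$$

### Step 3: Each layer can cancel the previous one

Let $\mathcal I$ consist of all features, all unit intervals, and a dummy index $\circ$. For a unit interval put $h_I=-\frac12y_I^2$, and put $h_\circ=0$. In layer $r$ we then have $\sum_{i\in\mathcal I}h_i=\Psi_r-\frac12S_0$.

**Claim.** *There is a number $\Gamma$ with $1\le\Gamma\lesssim1$ such that the following holds in every layer $r\ge1$. There is a probability vector $\mu=\mu(v)$ on $\mathcal I$ such that $\mu(T):=\sum_{i\in T}\mu_i$ is regular for every $T\subseteq\mathcal I$, and*
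$$\sum_{i\in\mathcal I}\mu_i\nabla h_i\equiv-\frac1\Gamma\nabla\Psi_{r-1}.\tag{7}$$

*Proof.* Write $\theta=\theta_r$, so that $\theta_{r-1}=8H\theta$. The counterpart of $\omega_\ell$ in layer $r-1$ is $(\omega_\ell-(8H-1)\theta)_+$. This is regular for layer $r$ and vanishes whenever $\omega_\ell$ does.

Apply (5) in layer $r-1$, expand each $\nabla\ell$, and collect terms by interval. This gives
$$\nabla\Psi_{r-1}\equiv W\sum_P\alpha_P\nabla y_P\tag{8}$$
with regular coefficients $\alpha_P$. If $\alpha_P\ne0$, then $P$ is one of the two intervals of a feature that exceeds $8H\theta W$. Hence some $I\subseteq P$ has $|y_I|\ge7H\theta W$.

Let $a_{I,s}=(sy_I/W-2\theta)_+$ and $a_I=a_{I,1}+a_{I,-1}$. These are regular, because $sy_I$ is itself a feature. Define the *score* $b_I$ as follows:

- If $I$ is a unit interval, then $b_I=a_I$.
- If $I$ is not a unit interval and is the left half of an interval with right half $I^+$, then $b_I=\min\{a_I,a_{I^+}\}$.
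- Otherwise $b_I=0$.

We first show that
$$\alpha_P\ne0\quad\Longrightarrow\quad\sum_{I\subseteq P}b_I\ge\theta.\tag{9}$$
Start from an interval $I\subseteq P$ with $|y_I|\ge7H\theta W$. If both halves have $|y|\ge3\theta W$, then the left half has score at least $\theta$. Otherwise, move to the half with larger $|y|$, which lowers $|y|$ by less than $3\theta W$, and repeat. If the first case never occurs, we reach a unit interval in fewer than $H$ moves. It has $|y|\ge3\theta W$, so its score is at least $\theta$. This proves (9).

Let
$$Z_P=\max\Big\{\theta,\sum_{I\subseteq P}b_I\Big\},\qquad\gamma_I=\sum_{P\supseteq I}\frac{|\alpha_P|\,b_I}{\nu Z_P}.$$
For a feature $\ell=(I,P,s,s')$ and for a unit interval $I$, respectively, set
$$\tilde\mu_\ell=\frac{(-s'\alpha_P)_+\,\min\{b_I,a_{I,s}\}}{\nu Z_P\max\{\omega_\ell,\theta/2\}},\qquad\tilde\mu_I=\frac{\gamma_I}{a_I+2\theta}.$$
If $\tilde\mu_\ell\neq0$, then $s=\mathrm{sgn}(y_I)$, $s'=-\mathrm{sgn}(\alpha_P)$, and $\omega_\ell\ge2\theta-3\nu-\theta\ge\theta/2$. So (5) and (9) give
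$$\sum_\ell\tilde\mu_\ell\nabla h_\ell\equiv W\sum_I\gamma_I\,\mathrm{sgn}(y_I)\nabla y_I-W\sum_P\alpha_P\nabla y_P.$$
We examine the term of each $I$ in the first sum.

**Case 1:** $I$ is a unit interval. If $\gamma_I\ne0$, then $|y_I|=W(a_I+2\theta)$. So the term is cancelled exactly by $\tilde\mu_I\nabla h_I$.

**Case 2:** $I=[j,j']$ is not a unit interval. If $\gamma_I(v)\ne0$, then $y_{I^+}\ne0$, so $x_{j''}\ne0$ for some $j''\ge j'$. For $v\in\mathcal V_k$ this forces $j'm\le k$, and hence $\nabla y_I\in\mathcal V_k$. So the term is a zero-chain.

Together with (8), this shows $\sum_{i\neq\circ}\tilde\mu_i\nabla h_i\equiv-\nabla\Psi_{r-1}$.

The $\tilde\mu_i$ are nonnegative and uniformly regular, and $\lesssim1$ of them are nonzero at each point. Choose $\Gamma\lesssim1$ to be at least $1$ and at least their sum, at all points and in all layers. Put $\mu_i=\tilde\mu_i/\Gamma$, and assign the remaining mass to $\circ$. ∎

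### Step 4: Convex functions whose reweighted gradients form a zero-chain

Let $\pi=\Lambda^{-a}$ and $\tau=4\pi\Gamma/(1-\pi)$. Choose the absolute constant $a$ so large that $\pi,\tau\le\frac12$ and $\tau^{\bar r}\nabla\Psi_{\bar r}$ is $1/(8K^3)$-Lipschitz. This is possible because $\Lambda^{\bar r}\ge K$, and because nothing in Steps 1–3 depends on $\pi$.

Put $\kappa=1/(8m^2)$ and $\bar\tau=\sum_{r=1}^{\bar r}\tau^{r-1}\le2$. Let $\Pr(T)$ be the law of a random set $T\subseteq\mathcal I$ that contains each index independently with probability $\pi$.

We use the following types of client. There is one type $(r,T)$ for each $1\le r\le\bar r$ and each $T\subseteq\mathcal I$, and it uses the $h_i$ and $\mu$ of layer $r$.

| Type | Function $\phi$ | Mass | Weight $\lambda(v)$ |
|---|---|---|---|
| bulk | $V^2-\kappa\bar\tau S_0-\frac{\kappa\tau^{\bar r}}\Gamma\Psi_{\bar r}$ | $1$ | $1$ |
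| shield | $AV^2+\Psi_0$ | $\kappa/\Gamma$ | $1$ |
| $(r,T)$ | $AV^2+\frac12S_0+\pi\Psi_r+\sum_{i\in T}h_i$ | $\frac{2\kappa\tau^{r-1}}{\pi(1-\pi)}\Pr(T)$ | $\frac{\pi+\mu(T)}2$ |

Each weight lies in $[\pi/2,1]$. The types $(r,T)$ have total mass at most $8\kappa/\pi\lesssim1$.

In layer $r$, independence gives
$$\mathbb E_T[2\lambda]=2\pi,\qquad\mathbb E_T[2\lambda\mathbf 1_{i\in T}]=2\pi^2+\pi(1-\pi)\mu_i.$$
Using $\sum_ih_i=\Psi_r-\frac12S_0$ and (7), we obtain
$$\frac{\mathbb E_T[2\lambda\nabla\phi]}{\pi(1-\pi)}\equiv\nabla S_0+\frac\tau\Gamma\nabla\Psi_r-\frac1\Gamma\nabla\Psi_{r-1}.$$
Multiply by $\kappa\tau^{r-1}$ and sum over $r$. The sum telescopes, and the bulk and shield cancel what remains. Thus
$$\sum_{\text{types}}\text{mass}\cdot\lambda\,\nabla\phi\equiv0.\tag{10}$$

Each $\phi$ vanishes at $v^*$ together with its gradient, and that gradient has Lipschitz constant $\lesssim1$. Each also satisfies
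$$B_\phi(v',v)\ge\tfrac12(V(v')-V(v))^2,\tag{11}$$
for the following reasons.

- For the bulk, $\phi-\frac12V^2$ is the sum of $\frac12(V^2-S)$, $\frac14S-\kappa\bar\tau S_0$ and $\frac14S-\kappa\tau^{\bar r}\Psi_{\bar r}/\Gamma$. The first is convex, and the other two are convex by (1) and the choice of $\pi$. Now apply (2).
- For the shield, apply (6).
- For type $(r,T)$, the function $\frac12S_0+\sum_{\text{unit }I\in T}h_I$ is convex, and (6) applies to the rest with $k_\ell\ge\pi$. This gives (11) with the additional term $\frac\pi2\|Y(v')-Y(v)\|^2$ on the right.

In particular, each $\phi$ is convex, and both $\phi(v)$ and $B_\phi(v^*,v)$ are at least $V(v)^2/2$.

Let $\Omega=\{v:v_M=0\}$. On $\Omega$ we have $y_{[0,N]}=1$. Since $\theta_0=\frac14$, (6) gives a stronger bound for the shield:
$$B_\phi(v^*,v)\ge V^2+\tfrac12(1-W/4)_+^2\ge\bar V^2/5\qquad(v\in\Omega).\tag{12}$$
The last inequality is clear if $V\ge1$, and follows from $W\le\sqrt2$ otherwise.

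### Step 5: Producing the weights by clipping

Fact 1 gives $\|\nabla\phi\|^2\lesssim\phi$. The bulk has $\phi\le V^2$, and the other types have $\phi\lesssim\bar V^2$. So there is $C_0$, with $1\le C_0\lesssim1$, such that $\|\nabla\phi\|\le C_0V/4$ for the bulk and $\|\nabla\phi\|\le C_0\bar V/4$ for the other types.

Put $t^*=\sqrt N$ and $\xi_0=\pi/(320\Gamma)$. We apply Lemma 2 on $\Omega$ with these choices.

| Type | $G$ | $\beta$ | $\xi$ |
|---|---|---|---|
| bulk | $C_0V$ | $0$ | $0$ |
| shield | $C_0\bar V$ | $1/(10C_0t^*)$ | $\xi_0$ |
| $(r,T)$ | $C_0\bar V/\lambda$ | $-2\xi_0/(C_0t^*)$ | $\xi_0$ |

We check its conditions for a sufficiently large $L_0$ with $C_0\le L_0\lesssim1$.

Condition (i) holds by the choice of $C_0$.

For (ii), Fact 1 bounds the squared gradient difference by $\lesssim B_\phi$. For the bulk and the shield, (11) does the same for $G$. For type $(r,T)$, the function $1/\lambda$ is regular and $\bar V\le W$. So (4) gives
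$$|G(v)-G(v')|\lesssim\|Y(v)-Y(v')\|+|V(v)-V(v')|,$$
and the strengthened form of (11) applies.

For (iii), take $L_0$ so large that $G^2/(2L_0)$ is at most $V^2/2$ for the bulk and at most $\xi_0\bar V^2$ for the other types. This settles the bulk. For the other types, $\xi_0\bar V^2\le\xi_0+V^2/2\le\phi+\xi_0$, which is the first required bound. The second bound holds for type $(r,T)$ because
$$B_\phi(v^*,v)-\xi_0-\beta t^*G\ge V^2/2-\xi_0+2\xi_0.$$
It holds for the shield because, by (12),
$$B_\phi(v^*,v)-\xi_0-\beta t^*G\ge\big(\tfrac15-\xi_0-\tfrac1{10}\big)\bar V^2\ge\xi_0\bar V^2.$$

For each type we obtain convex, $L_0$-smooth functions $f^\pm(v,t,z)$ on $\mathbb R^{M+2}$, minimized at $(v^*,t^*,0)$. Give each of the two half the mass of the type.

At a point $(v,0,0)$ with $v\in\Omega$, clipping at $C_0$ multiplies their gradients by $\min\{1,C_0/G\}=\lambda/\bar V$. The mass-weighted sum of the clipped gradients therefore has these components:

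- The $v$-component is $1/\bar V$ times the zero-chain (10).
- The $z$-component is zero, because $f^+$ and $f^-$ cancel.
- The $t$-component is the constant $\Theta=\sum\text{mass}\cdot\beta C_0$.

This constant satisfies
$$1\ge\Theta\ge\frac1{t^*}\Big(\frac\kappa{10\Gamma}-2\xi_0\frac{8\kappa}\pi\Big)=\frac\kappa{20\Gamma t^*}.$$

For any $L_1\ge L_0$, add *laggards* with objective $\frac{L_1}2(t-t^*)^2$ and mass $\Theta/C_0$. At $t=0$, their clipped gradient is $-C_0$ in the $t$-direction, so they cancel $\Theta$.

Normalize the total mass, which is $\lesssim1$, to one. The mean clipped gradient of this template maps $\mathcal V_k$ into $\mathcal V_{k+1}$ for every $k<K$, because $K\le M$. The laggards have mass
$$p\gtrsim\frac1{m^2\sqrt N}\ge\frac{N^{3/2}}{4K^2}.$$
The common minimizer has norm at most $D_1=\sqrt{3N}$. Since all our bounds are uniform in $N$, we can choose $C_0$ and $L_0$ to depend only on $K$.

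### Step 6: Choosing $N$

Let $\Lambda_1=\sqrt3L_0/C_0\lesssim1$.

**Case 1:** $c\le1/\Lambda_1$. Let $N$ be the largest power of two not exceeding $\min\{K,(c\Lambda_1)^{-2}\}$. Put $L_1=C_0/(cD_1)$, which is at least $L_0$.

Replace each function $\varphi$ of the template by $\frac{LD^2}{L_1D_1^2}\varphi(D_1\,\cdot/D)$. The smoothness, radius and threshold become $L$, $D$ and $C$.

On $\mathcal V_K$ we have $t=0$, so each laggard has suboptimality $LD^2/6$ and gradient norm $LD/\sqrt3$. Hence, on $\mathcal V_K$, both $f-f(w^*)$ and $\mathcal M/c$ are at least
$$\frac{pLD^2}6\gtrsim LD^2\min\{K^{-1/2},c^{-3}K^{-2}\}.$$

**Case 2:** $c>1/\Lambda_1$. Here $c^{-3}\lesssim1$, so the classical chain suffices. Give every client the function $S(x)=\sum_{j=1}^{K+1}(x_{j-1}-x_j)^2$, with $x_0=1$. It is $8$-smooth, its minimizer $\mathbf 1$ has norm $\sqrt{K+1}$, and its clipped gradient is a zero-chain.

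On $\mathcal V_K$ we have $S\ge1/(K+1)$. We also have $\|\nabla S\|\ge2(K+1)^{-3/2}$ there, because $2S=\langle\nabla S,x-\mathbf 1\rangle\le(K+1)\sqrt S\,\|\nabla S\|$. After rescaling, both error measures are at least $LD^2/(8(K+1)^2)$ on $\mathcal V_K$.

In both cases the mean clipped gradient is $L$-Lipschitz, since clipping is nonexpansive. Rounding the masses to multiples of $1/n$ changes it uniformly by $o(1)$. Lemma 1 and the paragraph after it complete the proof. ∎

## B Proof of Theorem 2

Subtract constants so that $f_i(w^*)=0$ for all $i$. Let $\lambda_i(w)=C/\max\{C,\|\nabla f_i(w)\|\}$. The mean reply at $w$ is $F(w)=\frac1n\sum_i\lambda_i(w)\nabla f_i(w)$. Put $\Phi_0(w)=\frac1n\sum_i\lambda_i(w)f_i(w)$.

For $\|w\|\le D$ we have $\lambda_i(w)\ge c/2$. If client $i$ is clipped, Fact 1 gives $\lambda_if_i\ge C\|\nabla f_i\|/(2L)$. Hence
$$\max\{f(w),\ \mathcal M(w)/c\}\le2\Phi_0(w)/c\qquad(\|w\|\le D).\tag{13}$$

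**Part (ii).** Let $w_0=0$ and $w_{k+1}=\Pi(w_k-ag_k)$. Convexity gives $\Phi_0(w)\le\langle F(w),w-w^*\rangle$, and we have $\mathbb E\|g_k\|^2\le C^2(1+K\rho^2)$. Expanding $\|w_{k+1}-w^*\|^2$ and summing over $k$ gives
$$\frac1K\sum_{k<K}\mathbb E\,\Phi_0(w_k)\le\frac{D^2}{2aK}+\frac a2C^2(1+K\rho^2).$$
For the best $a$, the right side equals $CD\sqrt{1/K+\rho^2}$. Now apply (13).

**Part (i).** Fix an epoch. Let $\mathcal B$ be the closed ball of radius $r_0$ around its anchor. Every query $y_j$ of the epoch is a convex combination of $z_0,\dots,z_{j-1}$, so it lies in $\mathcal B$. Define
$$\bar\lambda_i=\min_{\mathcal B}\lambda_i,\qquad\Phi=\frac1n\sum_i\bar\lambda_if_i,\qquad e_j=F(y_j)-\nabla\Phi(y_j).$$
The function $\Phi$ is convex and $L$-smooth, with minimum $0$ at $w^*$.

Each gradient norm varies by at most $2Lr_0=C/2$ on $\mathcal B$. So $\bar\lambda_i\le\lambda_i\le\frac32\bar\lambda_i$ there. By Jensen's inequality and Fact 1,
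$$\Phi_0(y_j)\le\tfrac32\Phi(y_j),\qquad\|e_j\|^2\le\tfrac L2\Phi(y_j).\tag{14}$$

If $\lambda_i(y_j)\ne\bar\lambda_i$, then client $i$ is clipped somewhere in $\mathcal B$, so $\|\nabla f_i(y_j)\|\ge C/2=2Lr_0$. For such a client and any $z\in\mathcal B$, Fact 1 gives
$$\langle\nabla f_i(y_j),z-w^*\rangle\ge\|\nabla f_i(y_j)\|^2/L-2r_0\|\nabla f_i(y_j)\|\ge0.$$
Therefore
$$\langle e_j,z-w^*\rangle\ge0\qquad(z\in\mathcal B).\tag{15}$$

*One step.* Since $A_j\ge ja_j/2$, we have $La_j^2\le A_j/4$. Write $\Delta_j=z_j-z_{j-1}$, so that $x_j-y_j=a_j\Delta_j/A_j$. Smoothness and convexity of $\Phi$ at $y_j$ give
$$A_j\Phi(x_j)\le A_{j-1}\Phi(x_{j-1})+a_j\langle\nabla\Phi(y_j),z_j-w^*\rangle+\tfrac18\|\Delta_j\|^2.$$
The projection step gives
$$a_j\langle g_j,z_j-w^*\rangle\le\tfrac12\|z_{j-1}-w^*\|^2-\tfrac12\|z_j-w^*\|^2-\tfrac12\|\Delta_j\|^2.$$
Put
$$\mathcal E_j=A_j\Phi(x_j)+\tfrac12\|z_j-w^*\|^2,\qquad\Xi_j=2a_j^2\|\zeta_j\|^2-a_j\langle\zeta_j,z_{j-1}-w^*\rangle.$$
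Use $g_j=\nabla\Phi(y_j)+e_j+\zeta_j$ and $-a_j\langle\zeta_j,\Delta_j\rangle\le2a_j^2\|\zeta_j\|^2+\frac18\|\Delta_j\|^2$. This yields
$$\mathcal E_j-\mathcal E_{j-1}\le\Xi_j-\tfrac14\|\Delta_j\|^2-a_j\langle e_j,z_j-w^*\rangle.\tag{16}$$

*One epoch.* Suppose the epoch ends at step $l$. For $j<l$, the last term of (16) is nonpositive by (15). For $j=l$, use (15) at $z_{l-1}$ and then (14):
$$-a_l\langle e_l,z_l-w^*\rangle\le2a_l^2\|e_l\|^2+\tfrac18\|\Delta_l\|^2\le\tfrac14A_l\Phi(y_l)+\tfrac18\|\Delta_l\|^2.$$
Smoothness and Fact 1 give $\Phi(y_l)\le2\Phi(x_l)+L\|x_l-y_l\|^2$. Hence
$$A_l\Phi(x_l)+\tfrac18\|\Delta_l\|^2\ge\tfrac12A_l\Phi(y_l).$$
Summing (16) over the epoch, we get
$$\tfrac14A_l\Phi(y_l)+\tfrac12\|z_l-w^*\|^2\le\tfrac12\|z_0-w^*\|^2+\sum_{j\le l}\Xi_j.$$
By the parallelogram law, the next anchor $z^+=(z_0+z_l)/2$ satisfies
$$\|z^+-w^*\|^2\le\|z_0-w^*\|^2+\sum_{j\le l}\Xi_j-\tfrac14A_l\Phi(y_l)-\tfrac14\|z_l-z_0\|^2.$$

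*All epochs.* Let $J$ be the number of epochs, and let $Z=D^2+\sum\Xi_j$, where the sum runs over all $K$ rounds. Every epoch except possibly the last has $\|z_l-z_0\|>r_0$. Therefore
$$\sum_{\text{epochs}}A_l\Phi(y_l)+(J-1)r_0^2\le4Z.\tag{17}$$

The linear terms in $Z$ are martingale differences, and their sum has second moment at most $4D^4$. The sum of the quadratic terms has $L^2$-norm at most $2\sqrt3D^2$, because $\mathbb E\|\zeta_j\|^4\le3(K\rho^2C^2)^2$. Thus $\mathbb EZ^2\le49D^4$.

At least half of the rounds have index $j>K/(2J)$ within their epoch. So
$$\sum_{\text{epochs}}A_l\ge\frac K2\min\Big\{\frac K{16LJ},\bar a\Big\}.$$
By (17), $J\le1+64Z/(c^2D^2)$. Combining these bounds with (14) and (17), the output satisfies
$$\mathbb E\,\Phi_0(w_K)\le\mathbb E\Big[\frac{12Z}K\Big(\frac{16LJ}K+\frac{K\rho C}D\Big)\Big]=O\Big(\frac{LD^2}{c^2K^2}+CD\rho\Big).$$
Now apply (13). ∎

## C Proof of Theorem 3

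**Upper bound.** Repeat the proof of Theorem 2(ii) with $\lambda_i=C/\|\nabla f_i\|$, which is again at least $c/2$ when $\|w\|\le D$. Clients with zero gradient have zero suboptimality and can be omitted.

**Lower bound.** On $\mathbb R^K$, take Nemirovski's function and its Moreau envelope:
$$\phi_0(v)=\max\Big\{0,\ \max_{j\le K}\Big(1-v_j-\frac j{2K}\Big)\Big\},\qquad\phi(v)=\min_{v'}\big\{\phi_0(v')+4K\|v-v'\|^2\big\}.$$
The function $\phi$ is convex and $8K$-smooth. The minimizing $v'$ satisfies $\|v-v'\|\le1/(8K)$ and $\nabla\phi(v)\in\partial\phi_0(v')$.

Suppose $v\in\mathcal V_k$ and $j>k+1$. At $v'$, the piece with index $k+1$ exceeds the piece with index $j$ by at least $\frac1{2K}-\frac2{8K}>0$. Hence $\nabla\phi$ is a zero-chain.

On $\Omega=\{v_K=0\}$ we have $\phi(v)\ge\phi_0(v')\ge\frac12-\frac18>\frac14$. So the zero piece is inactive, and $-\nabla\phi(v)$ is a probability vector. Put $v^*=2\cdot\mathbf 1$. Since $\phi(v^*)=\phi(\mathbf 1)=0$,
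$$B_\phi(v^*,v)=B_\phi(\mathbf 1,v)-\langle\nabla\phi(v),\mathbf 1\rangle\ge1\qquad(v\in\Omega).$$
Lemma 2 therefore applies with
$$t^*=2\sqrt K,\qquad G=4,\qquad\beta=\frac1{16\sqrt K},\qquad\xi=0,\qquad L_0=32K.$$
Indeed, (i) holds because $\|\nabla\phi\|\le1$, and (ii) is Fact 1. For (iii), note that $G^2/(2L_0)\le\frac14$ and $\beta t^*G=\frac12$.

Give laggards with objective $\frac12(t-t^*)^2$ the mass $p=\beta/(1+\beta)\ge1/(17\sqrt K)$. Split the remaining mass equally between $f^+$ and $f^-$. At $(v,0,0)$ with $v\in\Omega$, the mean normalized gradient is
$$F=C\Big(\frac{1-p}4\nabla\phi(v),\ (1-p)\beta-p,\ 0\Big)=\Big(\frac{C(1-p)}4\nabla\phi(v),\ 0,\ 0\Big).$$
This maps $\mathcal V_k$ into $\mathcal V_{k+1}$ for all $k<K$.

Normalized gradients are unchanged when we dilate the space or multiply an objective by a positive constant. Dilate so that the minimizer, which has norm $\sqrt{8K}$, gets norm $D$. Scale the laggards' objective to have curvature $L$. On $\mathcal V_K$, the laggards alone then contribute suboptimality
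$$\frac{pLD^2}4\ge\frac{LD^2}{68\sqrt K}.$$
Multiply the dilated $f^\pm$ by $s=1/d$. They are $L$-smooth once $d$ is large.

It remains to account for the local steps. A laggard's update is $\sum_{j<E}(1-\eta L)^j$ times its gradient, which is a positive multiple. For a client with objective $sf^\pm$, the update divided by $sE$ converges to $\nabla f^\pm$ as $s\to0$, uniformly on bounded sets.

On $\mathcal V_{K-1}$, the gradient norms of $f^\pm$ and of the laggards are positive constants. Also,
$$\|\mathrm{norm}(g,C)-\mathrm{norm}(g',C)\|\le2C\|g-g'\|/\|g'\|\qquad(g'\ne0).$$
So the mean reply, with masses rounded to multiples of $1/n$, satisfies condition (18) below. Lemma 1 and the paragraph after it complete the proof. ∎

## D Lemmas and Facts Used in the Proofs

**Lemma 1 (Random embedding).** *Fix $d'>K$ and $R,\chi,\sigma_0>0$. Let $F:\mathcal V_{K-1}\to\mathbb R^{d'}$ satisfy $F(\mathcal V_k)\subseteq\mathcal V_{k+1}$ for $k<K$. Consider a sequence of experiments with $d\to\infty$. In each, $Q\in\mathbb R^{d\times d'}$ has uniformly random orthonormal columns. A server of radius $R$ receives the replies $Q\tilde F(Q^\top w_k)+\zeta_k$, where $\zeta_k\sim\mathcal N(0,\sigma^2\mathrm I_d)$ and $\sigma^2d\ge\sigma_0^2$. The server, $\tilde F$ and $\sigma$ may vary along the sequence. Suppose that*
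$$\|\tilde F(z)-F(z')\|\le\chi\|z-z'\|+o(1),\tag{18}$$
*uniformly over $z\in\mathbb R^{d'}$ and $z'\in\mathcal V_{K-1}$ of norm at most $R$. Then $\mathrm{dist}(Q^\top w_K,\mathcal V_K)\to0$ in probability.*

*Proof.* Let $\Pi_k$ be the projection onto $\mathcal V_k$, and put $X_k=\mathrm{dist}(Q^\top w_k,\mathcal V_k)\le R$. Let $\mathbb P$ be the law of the experiment. Let $\mathbb P'$ be its law when reply $k$ is replaced by $QF(\Pi_kQ^\top w_k)+\zeta_k$, for every $k$.

Under $\mathbb P'$, induction shows that $w_k$ is determined by the server's randomness, the noise, and the first $k$ columns of $Q$. Given these, each later column is uniform on the unit sphere of a subspace of dimension $d-k$. By Fact 3, for each fixed $b>0$,
$$\mathbb P'(X_k>b)\le2d'\exp\Big(-\frac{(d-k)b^2}{2d'R^2}\Big)=e^{-\Omega(d)}.$$

We show by induction on $k$ that $X_k\to0$ in $\mathbb P$-probability. Suppose this holds for all $l<k$. Consider the joint law of $Q$, the server's randomness, and the first $k$ replies. By the chain rule and (18), the Kullback–Leibler divergence of this law under $\mathbb P$ from that under $\mathbb P'$ is at most
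$$\frac d{2\sigma_0^2}\sum_{l<k}\mathbb E\big(\chi X_l+o(1)\big)^2=o(d).$$
Fact 4 now gives $\mathbb P(X_k>b)\le(o(d)+\log2)/\Omega(d)\to0$. ∎

**From templates to unavoidable errors.** Distribute the functions $\varphi$ of a template among $n$ clients, in proportions that converge to the masses. Give each client the objective $\varphi(Q^\top w)$. This is an instance in the sense of Definition 1. Local steps, clipping and normalization all commute with the isometry $Q$, so the replies have the form assumed in Lemma 1.

Suppose that (18) holds and that the template has error at least $e'>e$ on $\mathcal V_K$. If $e$ were not unavoidable, there would be a sequence of servers of a fixed radius, with $d,n\to\infty$ and $\rho\ge\rho_0$. Each would have error below $e$ with probability more than $0.1$ on every instance, and hence also for random $Q$. Our error measures are uniformly continuous on bounded sets, so this contradicts Lemma 1.

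**Lemma 2 (Prescribing gradient norms).** *Let $\phi:\mathbb R^M\to\mathbb R$ be convex and differentiable, with $\phi(v^*)=0$. Let $\Omega\subseteq\mathbb R^M$, $G:\Omega\to[0,\infty)$, $|\beta|\le\frac14$, $\xi\ge0$ and $t^*,L_0>0$. Suppose that for all $v,v'\in\Omega$:*

*(i) $\|\nabla\phi(v)\|\le G(v)/4$;*

*(ii) $\|\nabla\phi(v)-\nabla\phi(v')\|^2+(G(v)-G(v'))^2\le\frac{L_0}2B_\phi(v',v)$;*

*(iii) $\frac{G(v)^2}{2L_0}\le\min\{\phi(v)+\xi,\ B_\phi(v^*,v)-\xi-\beta t^*G(v)\}$.*

*Then there are convex, $L_0$-smooth functions $f^\pm$ on $\mathbb R^{M+2}$, minimized at $(v^*,t^*,0)$, such that for $v\in\Omega$,*
$$\nabla f^\pm(v,0,0)=\Big(\nabla\phi(v),\ \beta G(v),\ \pm\sqrt{(1-\beta^2)G(v)^2-\|\nabla\phi(v)\|^2}\Big).$$
*In particular, this gradient has norm $G(v)$.*

*Proof.* Fix a sign. At each point $(v,0,0)$ with $v\in\Omega$, prescribe the value $\phi(v)$ and the displayed gradient. At $(v^*,t^*,0)$, prescribe the value $-\xi$ and the gradient $0$. We verify the hypothesis of Fact 2.

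On the convex cone $\{(g,G):\|g\|\le G/4\}$, the function $\sqrt{(1-\beta^2)G^2-\|g\|^2}$ has squared gradient norm at most $17/14$ away from the apex. So the prescribed gradient is a $2$-Lipschitz function of $(\nabla\phi(v),G(v))$. By (ii), the hypothesis holds for any two points of the first kind.

The two inequalities involving $(v^*,t^*,0)$ are
$$\phi(v)\ge-\xi+\frac{G(v)^2}{2L_0},\qquad-\xi\ge-B_\phi(v^*,v)+\beta t^*G(v)+\frac{G(v)^2}{2L_0}.$$
These are exactly (iii). The extension given by Fact 2 is convex and has gradient zero at $(v^*,t^*,0)$, so it is minimized there. ∎

**Fact 1** ([Nes18], Theorem 2.1.5). *If $\phi$ is convex and $L$-smooth, then $\|\nabla\phi(v)-\nabla\phi(v')\|^2\le2LB_\phi(v',v)$. Consequently, if $v^*$ minimizes $\phi$, then $\|\nabla\phi(v)\|^2$ is at most both $2L(\phi(v)-\phi(v^*))$ and $L\langle\nabla\phi(v),v-v^*\rangle$.*

**Fact 2** ([ALM18]; see [THG17] for finite sets). *Let $X$ be any nonempty subset of a Euclidean space. Suppose that values $\varphi(x)$ and vectors $g(x)$ satisfy*
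$$\varphi(x')\ge\varphi(x)+\langle g(x),x'-x\rangle+\frac1{2L}\|g(x)-g(x')\|^2\qquad(x,x'\in X).$$
*Then some convex, $L$-smooth function on the whole space has these values and gradients on $X$.*

**Fact 3** (Concentration on the sphere). *If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|w\|\le R$, then $\mathbb P(|\langle u,w\rangle|>b)\le2e^{-kb^2/(2R^2)}$.*

**Fact 4** (Data processing). *For probability measures $\mathbb P,\mathbb P'$ and an event $\mathcal A$, we have $\mathbb P(\mathcal A)\log(1/\mathbb P'(\mathcal A))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2$.*
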